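# Exact global search at the cost of approximate search using a biased crossover of two cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Search algorithms for random cost functions are usually assessed by how quickly they reach an approximate global minimum. Such a state can be nearly orthogonal to the true minimiser. This work proves that approximate and exact search nevertheless have the same exponential computational cost. Consider any algorithm, classical or quantum, that comes within $\varepsilon N$ of the minimum of a random cost function of $N$ binary variables, if only with probability $e^{-\varepsilon^2N}$. We cross the given cost function with an independent one, using a strongly biased weight, and run the algorithm on the offspring. For all but an exponentially small fraction of instances, $\exp(O(N\varepsilon^{1/6}\log(1/\varepsilon)))$ repetitions return the exact global minimum, together with every approximate one. The result covers Gaussian polynomials of every degree, dense polynomials with random signs, and random constraint satisfaction problems of high density. It assumes nothing about how the algorithm works. As consequences, the exponent of exact search depends continuously on the model, and for large degree it approaches the exponent of decoding Sourlas codes at channel capacity.

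## INTRODUCTION

Random polynomials of binary variables are a standard model of rugged optimisation problems. For this class, Isomura [1] proposed combining gradient descent with a biased crossover of two good solutions. Using a Gaussian approximation of the offspring costs, that work argued that the cost of finding an approximate global minimum falls to its square root, as it does under Grover's algorithm [2]. Grover search, however, can locate the true optimum. The comparison therefore raises a basic question: how much computation is saved by accepting an approximate minimum?

The two tasks have been studied separately. Message passing finds approximate minima of some spin glasses in polynomial time [3–5], and stable algorithms provably fail on others [6]. Work on exact minima has concentrated on lowering the constant $c$ in a running time $e^{cN}$, by classical or quantum means [7–9].

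There are reasons to expect the two costs to differ. Mixed even-degree spin glasses have exponentially many nearly orthogonal approximate minima, and a small perturbation of the coefficients moves the minimiser to a nearly orthogonal state [10]. The usual way to make an approximation exact is to push its error below the gap between the two best values [11], which is far beyond the available accuracy [5, Section 3.4]. Gap amplification relates the two tasks in the worst case [12], and it preserves exponential hardness for formulas with few near-solutions [13]. These reductions change the type and size of the instance, so they preserve neither its distribution nor the constant $c$.

Here we prove that, for a wide class of random cost functions, the exponent of approximate search converges to that of exact search as the error tends to zero. The reduction applies a biased crossover to two cost functions in place of two solutions. Rerunning a heuristic on perturbed data is an established practice [14,15]. Our contribution is a proof that, on typical instances, no successful approximate algorithm can avoid the optimum under this procedure. The proof needs no stability of the algorithm and no description of the landscape's geometry.

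## RESULTS

### Overview of the class of cost functions

Let $X=\{-1,1\}^N$. We write $xy$ for the elementwise product, $\mathbf 1=(1,\dots,1)$, and $x_S=\prod_{i\in S}x_i$. An *instance* $a=(a_1,\dots,a_m)$ has independent components with joint law $\pi=\prod_j\pi_j$. We consider two classes of cost functions.

**Gaussian class.** For arbitrary fixed sets $S_j$ and weights satisfying $\sum_j\sigma_j^2=N$,

$$L_a(x)=\sum_{j=1}^m\sigma_ja_jx_{S_j},\qquad a_j\sim\mathcal N[0,1].\tag{1}$$

**Discrete class.** Each $a_j:X\to[-1,1]$ is a random function with a finitely supported law. For every $x$, we require that $\mathrm E\,a_j(x)=0$ and that $z\mapsto a_j(xz)$ have the same law as $a_j$. The cost is

$$L_a(x)=\sigma\sum_{j=1}^ma_j(x),\qquad\sigma=\sqrt{N/m}.\tag{2}$$

This scale is $\sqrt N$ times that of [1], so the global minimum $L_{\mathrm{GM}}(a)=\min_xL_a(x)$ is measured in units of $N$. In both classes, changing the signs of the variables gives a *translated instance* $a^x$ with $L_{a^x}(z)=L_a(xz)$. Translation preserves $\pi$.

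Let $d(x,y)$ be the smaller of the Hamming distances from $x$ to $y$ and from $x$ to $-y$. We assume that the cost function is *non-degenerate*, meaning that for some $\Lambda\ge1$ and all $x,y$,

$$v(x,y):=\mathrm E\big[(L_a(x)-L_a(y))^2\big]\ge d(x,y)/\Lambda.\tag{3}$$

This holds with $\Lambda=1$ for the polynomials of [1] with independent Gaussian or $\pm1$ coefficients, whatever their degree $K<N$. It holds with $\Lambda=4^K$ for random Max-$K$-SAT, random Max-$K$-XOR, and every other non-constant $K$-ary predicate with random signs (see Methods). Throughout, $C$ denotes a constant that depends only on $\Lambda$ and may change between occurrences. **Table 1** collects the notation.

A state $x$ is an *$\varepsilon$-minimum* if $L_a(x)\le L_{\mathrm{GM}}(a)+\varepsilon N$. An *$\varepsilon$-solver* is any measurable randomised map $A$ from instances to states such that

$$\mathrm{Prob}[A(a)\text{ is an }\varepsilon\text{-minimum of }L_a]\ge e^{-\varepsilon^2N}.\tag{4}$$

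The probability is over both $a\sim\pi$ and the solver. Thus a solver may fail on almost all instances.

For $\beta>0$, define $Z(a)=\sum_xe^{-\beta L_a(x)}$ and the Boltzmann distribution $\mu_a(x)=e^{-\beta L_a(x)}/Z(a)$. We call $\beta$ *admissible* if $2\le\beta\le N$ and, in the discrete class, $\beta\sigma\le1$. The first lemma says that the states near the minimum have small entropy.

***Lemma 1 (scarcity of approximate minima).*** *For admissible $\beta$,*

$$\mathrm E\big[\log Z(a)+\beta L_{\mathrm{GM}}(a)\big]\le CN\frac{\log\beta}{\beta}.\tag{5}$$

### Biased crossover of cost functions

Fix a solver $A$ and a crossover rate $0<\gamma<1$. One *trial* on the instance $a$ consists of three steps.

1. Draw an independent instance $a^\circ\sim\pi$.
2. Form an offspring $b$. In the discrete class, independently take $b_j=a_j$ with probability $1-\gamma$ and $b_j=a_j^\circ$ otherwise. In the Gaussian class, take $b=(1-\gamma)a+\sqrt{1-(1-\gamma)^2}\,a^\circ$.
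3. Draw $s$ uniformly from $X$ and return the state $sA(b^s)$.

We write $T_\gamma$ for the Markov kernel from $a$ to $b$, so that $T_\gamma p(a)=\mathrm E[p(b)\mid a]$.

To analyse a trial, we describe each way of choosing approximate minima by a single function. An *$\varepsilon$-rule* is a measurable function $p\ge0$ on instances such that

- $\sum_xp(a^x)\le1$ for every $a$;
- $p(a)=0$ unless $\mathbf 1$ is an $\varepsilon$-minimum of $L_a$;
- $\alpha:=2^N\mathrm E_\pi p\ge e^{-\varepsilon^2N}$.

The rule selects $x$ with probability $p(a^x)$ and otherwise abstains, so $\alpha$ is its overall probability of selecting a state. Every $\varepsilon$-solver yields an $\varepsilon$-rule for which a trial returns $x$ with probability at least $T_\gamma p(a^x)$.

Define two probability distributions on instances:

$$P_p(da)=\alpha^{-1}2^Np(a)\,\pi(da),\qquad\nu_\beta(da)=2^N\mu_a(\mathbf 1)\,\pi(da).\tag{6}$$

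These are the laws of $a^x$ when $x$ is selected by the rule and by the Boltzmann distribution, respectively. They describe the instance as seen from the selected state, a viewpoint familiar from planting arguments [16]. Below, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

***Lemma 2 (reproducibility).*** *For admissible $\beta$, $0<\varepsilon\le1$, and every $\varepsilon$-rule $p$,*

$$D(P_p\|\nu_\beta)\le CN\Big(\beta\varepsilon+\frac{\log\beta}\beta\Big),\tag{7}$$

$$\mathrm E_{P_p}[-\log T_\gamma p]\le CN\Big(\beta(\varepsilon+\gamma)+\frac{\log\beta}\beta\Big).\tag{8}$$

Inequality (8) says that a trial can reproduce the states that the solver itself tends to select. This alone is insufficient, because the solver might select only a special family of states that excludes the optimum. The main step is to transfer (8) to the states selected by any other rule.

***Lemma 3 (transfer).*** *Let $\beta$ be admissible, and let $P,P'$ satisfy $D(P\|\nu_\beta)\le\delta N$ and $D(P'\|\nu_\beta)\le\delta N$. For every measurable $p$ with values in $[0,1]$ and $\mathrm E_\pi p>0$,*

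$$\mathrm E_{P'}[-\log T_\gamma p]\le3\,\mathrm E_P[-\log T_\gamma p]+\frac{CN}{\gamma}(\delta+\delta_0),\tag{9}$$

*where $\delta_0=0$ in the Gaussian class and $\delta_0=\beta^4N/m$ in the discrete class.*

The reason is convexity. If a state is nearly optimal for two cost functions, it is nearly optimal for their average. If $P$ and $P'$ were far apart, averaging them would give a distribution whose divergence from $\nu_\beta$ is negative, which is impossible. In the Gaussian class, this argument is contained in a known transport inequality [17,18]. In the discrete class, we replace the average by an unbiased crossover of two coupled instances. That construction draws on Marton's sequential coupling [19] and the random midpoints of Ollivier and Villani [20].

### Computational efficiency of exact global search

The three lemmas give the main result.

***Theorem 1 (from approximate to exact search).*** *There is a constant $C_0$, depending only on $\Lambda$, with the following property. Let $N^{-1/2}\le\varepsilon\le1/64$. In the discrete class, suppose also that $m\ge\varepsilon^{-5/2}N$. Set*

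$$\gamma=\varepsilon^{1/3},\qquad\kappa(\varepsilon)=C_0\,\varepsilon^{1/6}\log(1/\varepsilon).\tag{10}$$

*For every $\varepsilon$-solver, with probability at least $1-e^{-\varepsilon^2N}$ over $a$, each $\varepsilon$-minimum of $L_a$ is returned by a single trial with probability at least $e^{-\kappa(\varepsilon)N}$.*

*Consequently, with probability at least $1-e^{-\varepsilon^2N}-e^{-N}$, the outputs of $M=\lceil2Ne^{\kappa(\varepsilon)N}\rceil$ independent trials contain every $\varepsilon$-minimum. The best of them is then an exact global minimum.*

The trials can run in parallel. If only the optimum is required, it suffices to store the best state found so far.

To express the theorem in terms of running time, consider a family indexed by $N$ with $\Lambda$ fixed and, in the discrete class, $m/N\to\infty$. Suppose that instances can be sampled, translated and evaluated in polynomial time, with real arithmetic and Gaussian sampling at unit cost. Fix either randomised classical or quantum computation.

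Let $c(\varepsilon)$ be the infimum of the $c$ for which an algorithm running in time $e^{cN}$ is an $\varepsilon$-solver for all large $N$. Let $c_*$ be the corresponding infimum for finding an exact global minimum with probability tending to one.

***Corollary 1 (equality of exponents).*** *For $0<\varepsilon\le1/64$,*

$$c(\varepsilon)\le c_*\le c(\varepsilon)+\kappa(\varepsilon).\tag{11}$$

*In particular, $c_*=\lim_{\varepsilon\to0}c(\varepsilon)$.*

Thus any improvement of the exponent that holds for arbitrarily accurate approximate search, including a quadratic speedup, also holds for exact search.

Read in the other direction, the corollary amplifies hardness. Suppose that $c_*>0$ and $c<c_*$. There is then an $\varepsilon>0$ such that every algorithm running in time $e^{cN}$ finds an $\varepsilon$-minimum with probability below $e^{-\varepsilon^2N}$ for infinitely many $N$. The hard instances have the original size and distribution.

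### Application to spin glasses and decoding

Let $L^{(1)},\dots,L^{(K)}$ be independent Gaussian cost functions, where $L^{(k)}$ contains all products of degree $k$ with equal weights. For a unit vector $\omega$, let $c_*(\omega)$ be the exponent of exact search for $L_\omega=\sum_k\omega_kL^{(k)}$. Although the minimiser is sensitive to perturbations, the exponent of finding it is continuous.

***Corollary 2 (continuity).*** *If $0<4|\omega-\omega'|\le1/64$, then $|c_*(\omega)-c_*(\omega')|\le\kappa(4|\omega-\omega'|)$.*

Theorem 1 also allows $\varepsilon$ to decrease with $N$. As an illustration, for the Sherrington–Kirkpatrick cost $L^{(2)}$, Theorem 3.1 of [5] gives a polynomial-time solver with $\varepsilon=O(N^{-1/2}\log N)$. That theorem assumes unit-cost evaluation of the Parisi functions and a full-support identity, which follows from [21, Theorem 1.3]. With these inputs, Theorem 1 gives exact search in time $\exp(O(N^{11/12}\log^{7/6}N))$.

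Finally, we relate global search in a purely random landscape to the recovery of a hidden signal. Write $L^{(K)}_a(x)=\langle a,\phi(x)\rangle$, where $\phi(x)$ lists the weighted products of degree $K$ and $|\phi(x)|^2=N$. In a Sourlas code [22], a uniform message $x_0\in X$ is received as

$$a=-\lambda\phi(x_0)+a^\circ,\qquad a^\circ\sim\pi.\tag{12}$$

This is also tensor principal component analysis with a binary signal. Channel capacity corresponds to $\lambda_c=\sqrt{2\log2}$.

A *decoder* returns, with probability tending to one, a state at least as likely as the message, that is, a state with $L_a(x)\le L_a(x_0)$. Let $c_{\mathrm{dec}}(K,\lambda)$ be the optimal time exponent of decoding, and let $c_*(K)$ be that of exact search for $L^{(K)}$.

***Corollary 3 (equivalence with decoding at capacity).*** *There are numbers $\eta_K\to0$ and $\lambda_K>\lambda_c$ such that, for all sufficiently large $K$,*

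$$\begin{aligned}c_{\mathrm{dec}}(K,\lambda)&\le c_*(K)+\eta_K&&\text{for every }\lambda\ge\lambda_c,\\ c_{\mathrm{dec}}(K,\lambda)&\ge c_*(K)-\eta_K&&\text{for }\lambda_c\le\lambda\le\lambda_K.\end{aligned}\tag{13}$$

The first inequality uses the fact that Theorem 1 lists all approximate minima. The second uses its tolerance of an exponentially small success probability.

## DISCUSSION

We have shown that accepting a small error per variable saves only a small amount in the exponent of global search. For polynomials of large degree, approximate search, exact search and decoding at capacity have asymptotically the same exponent. This locates the difficulty of the proposal in [1]. In the limit of large degree, a classical algorithm can reach arbitrarily accurate minima at the Grover cost $2^{N/2}$ if and only if Sourlas codes can be decoded classically at capacity with the same exponent. We neither prove nor refute the existence of such an algorithm.

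The bias in our crossover balances two effects. A small $\gamma$ keeps the good states of the offspring good for the parent, which gives a term of order $\sqrt\gamma$ in the exponent. A large $\gamma$ overcomes the preferences of the solver, which gives a term of order $\sqrt\varepsilon/\gamma$. Up to logarithms, these terms agree at $\gamma=\varepsilon^{1/3}$. This resembles the balance between the mean and the diversity of offspring in [1], although none of the approximations in that work is used here.

The results have several limits. The procedure finds the optimum without certifying it. The proof uses sign symmetry and gives no worst-case guarantee. For discrete problems at a fixed density $m/N$, it leaves a positive loss in the exponent, which vanishes as the density grows; Gaussian costs need no density condition. We also do not prove that $c_*$ is positive for any family. In particular, nothing here assumes the exponential time hypothesis, refutations of which have recently been claimed (see [23, Section 2.5]).

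## METHODS

### Non-degeneracy of cost functions

Let $S$ be a uniform $k$-subset of the variables, where $1\le k<N$, and put $z=xy$. Draw distinct indices $i,j$ and a $(k-1)$-set $S_0$ avoiding both. With probability at least $d(x,y)/N$ we have $z_i\ne z_j$. In that case, one of $z_{S_0\cup\{i\}}$ and $z_{S_0\cup\{j\}}$ equals $-1$. Hence

$$\mathrm E(x_S-y_S)^2=4\,\mathrm{Prob}[z_S=-1]\ge2d(x,y)/N.\tag{14}$$

This proves (3) with $\Lambda=1$ for polynomials of total variance $N$ whose independent centred coefficients have variances depending only on the degree, with degrees between $1$ and $N-1$.

For a constraint problem, let $a_j$ be the centred indicator that a fixed non-constant predicate fails on $K<N$ distinct random variables with random signs. Some non-constant Fourier coefficient of this indicator has absolute value at least $2^{-K}$. The random signs make the Fourier terms orthogonal, so (14) gives (3) with $\Lambda=4^K$.

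### Standard tools

Suppose that $|F(a)-F(a')|\le\max_x|L_a(x)-L_{a'}(x)|$ for all $a,a'$. Gaussian concentration and the bounded differences inequality [24] give, in the respective classes,

$$\mathrm E_\pi e^{t(F-\mathrm E_\pi F)}\le e^{t^2N/2}\qquad(t\in\mathbb R).\tag{15}$$

Applying this to each $L_a(x)$ shows that $L_*:=\mathrm E_\pi L_{\mathrm{GM}}$ satisfies $-N\sqrt{2\log2}\le L_*\le0$.

We use the convexity, chain rule and data processing inequality for $D$, as well as the variational inequality [24]

$$\mathrm E_PG\le D(P\|Q)+\log\mathrm E_Qe^G.\tag{16}$$

We also use the following transport inequality [17,18]. If $\nu$ has density $e^{-V}$ on $\mathbb R^m$ with $\nabla^2V\succeq I$, then every $P$ has a coupling with $\nu$ whose mean squared Euclidean distance is at most $2D(P\|\nu)$.

In both classes, $T_t$ is reversible with respect to $\pi$ and commutes with translations. It satisfies $\mathrm E[L_b(x)\mid a]=(1-t)L_a(x)$. Moreover, $T_\gamma=T_t^2$ when $(1-t)^2=1-\gamma$, and then $t\le\gamma$. We let $T_0$ be the identity.

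### Derivation of Lemma 1

Let $\langle\cdot\rangle$ denote the average over independent states $x,y\sim\mu_a$. We first show that

$$-\mathrm E\langle L_a(x)\rangle\ge\tfrac12e^{-6}\beta\,\mathrm E\langle v(x,y)\rangle.\tag{17}$$

In the Gaussian class, integration by parts gives the equality $-\mathrm E\langle L_a\rangle=\frac12\beta\,\mathrm E\langle v\rangle$.

In the discrete class, fix $j$. Let $\langle\cdot\rangle_t$ be the Boltzmann average in which the factor $e^{-\beta\sigma a_j}$ is replaced by $e^{-ta_j}$, for $0\le t\le\beta\sigma\le1$. Its density relative to the average at $t=0$ lies in $[e^{-2},e^2]$. Therefore

$$\frac{d}{dt}\langle-a_j\rangle_t=\mathrm{Var}_t(a_j)\ge e^{-2}\,\mathrm{Var}_0(a_j).$$

Put $v_j(x,y)=\mathrm E(a_j(x)-a_j(y))^2$. The distribution at $t=0$ is independent of $a_j$. Thus $\mathrm E\langle a_j\rangle_0=0$ and

$$\mathrm E\,\mathrm{Var}_0(a_j)=\tfrac12\mathrm E\langle v_j\rangle_0\ge\tfrac12e^{-4}\,\mathrm E\langle v_j\rangle.$$

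Integrate over $t$, multiply by $\sigma$ and sum over $j$. Because $v=\sigma^2\sum_jv_j$, this proves (17).

The left side of (17) is at most $-L_*$. Together with (3), this gives $\mathrm E\langle d(x,y)\rangle\le CN/\beta$. For each fixed $y$, inequality (16) bounds the Shannon entropy of $\mu_a$ by

$$\log\beta\sum_x\mu_a(x)d(x,y)+\log\sum_x\beta^{-d(x,y)}.$$

The last term is at most $\log2+N/\beta$. Averaging over $y\sim\mu_a$ and over $a$ bounds the expected entropy by $CN\log\beta/\beta$. Finally, $\log Z+\beta L_{\mathrm{GM}}=-\log\max_x\mu_a(x)$ is at most the entropy. ∎

### Derivation of Lemma 2

Let $a\sim P_p$ and $b\sim T_t(a,\cdot)$, where $0\le t<1$. By reversibility, $b$ has density $\alpha^{-1}2^NT_tp$ relative to $\pi$. Since $\sum_xT_tp(b^x)\le1$, every translation-invariant function $G\ge0$ satisfies

$$\mathrm E\,G(b)=\alpha^{-1}\int G(b)\sum_xT_tp(b^x)\,\pi(db)\le e^{\varepsilon^2N}\,\mathrm E_\pi G.$$

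Take $G=e^{\varepsilon F}$, where $F$ is either $L_{\mathrm{GM}}$ or $\beta^{-1}\log Z$. Jensen's inequality and (15) give

$$\mathrm E\,F(b)\le\mathrm E_\pi F+2\varepsilon N.\tag{18}$$

Under $P_p$, the state $\mathbf 1$ is an $\varepsilon$-minimum. Applying (18) with $t=0$ therefore gives $\mathrm E\,L_a(\mathbf 1)\le L_*+3\varepsilon N$. Using (18) again, followed by Lemma 1, we obtain

$$\begin{aligned}\mathrm E[-\log\mu_b(\mathbf 1)]&=\beta(1-t)\,\mathrm E\,L_a(\mathbf 1)+\mathrm E\log Z(b)\\&\le-\beta tL_*+5\beta\varepsilon N+CN\frac{\log\beta}\beta.\end{aligned}\tag{19}$$

Comparing the density of $b$ with (6) gives the identity

$$D(\mathrm{Law}(b)\|\nu_\beta)+\mathrm E[-\log T_tp(b)]=\log(1/\alpha)+\mathrm E[-\log\mu_b(\mathbf 1)].\tag{20}$$

Both terms on the left are non-negative. By (19), each is at most $CN(\beta(\varepsilon+t)+\log\beta/\beta)$. Taking $t=0$ proves (7).

For (8), choose $t\le\gamma$ with $T_t^2=T_\gamma$. Jensen's inequality gives $-\log T_\gamma p(a)\le\mathrm E[-\log T_tp(b)\mid a]$, and the same bound applies. ∎

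### Derivation of Lemma 3 for the Gaussian class

Up to a constant, the negative log density of $\nu_\beta$ is

$$|a|^2/2+\beta L_a(\mathbf 1)+\log Z(a).$$

The second term is linear in $a$ and the third is convex, so the transport inequality applies. Joining the couplings of $P$ and $P'$ with $\nu_\beta$ gives $a\sim P$ and $a'\sim P'$ with $\mathrm E|a-a'|^2\le8\delta N$.

Put $u=-\log T_\gamma p\ge0$, $\rho=1-\gamma$ and $\eta=\sqrt{1-\rho^2}\ge\sqrt\gamma$. We need a gradient estimate of Hamilton's type [25], which has a short proof here. Let

$$\tilde\pi(dg)=\frac{p(\rho a+\eta g)}{T_\gamma p(a)}\,\pi(dg).$$

Differentiating the Gaussian kernel gives $\nabla u(a)=-(\rho/\eta)\,\mathrm E_{\tilde\pi}g$. Because $p\le1$,

$$|\mathrm E_{\tilde\pi}g|^2\le2D(\tilde\pi\|\pi)\le2u(a).$$

Thus $|\nabla u|^2\le2u/\gamma$, and $\sqrt u$ is $(2\gamma)^{-1/2}$-Lipschitz. It follows that $u(a')\le2u(a)+|a-a'|^2/\gamma$. Taking expectations proves (9). ∎

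### Derivation of Lemma 3 for the discrete class

For probability vectors $f,f'$, let $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ be the Hellinger distance. It satisfies $h(f,f')^2\le D(f\|f')$ and $\frac12\|f-f'\|_1\le h(f,f')$. Write $\nu=\nu_\beta$, $T=T_\gamma$ and $F(a)=\beta L_a(\mathbf 1)+\log Z(a)$, so that $\nu=2^Ne^{-F}\pi$.

**Step 1: a sequential coupling.** Let $a\sim P$. We construct $a'$ one component at a time, using fresh randomness at each step. Given the earlier components $a_{<j}$ and $a'_{<j}$, denote three conditional laws of the $j$th component by

$$f=P(\cdot\mid a_{<j}),\qquad f'=P'(\cdot\mid a'_{<j}),\qquad g=\nu(\cdot\mid a_{<j}).$$

Changing one component changes $F$ by at most $4\beta\sigma\le4$. Hence $g\le e^4\pi_j$. Define

$$\tau=\tau_j=\min\{1,\;h(f,f')+h(f,g)\}.$$

If $\tau=0$, set $a'_j=a_j$. Otherwise, put

$$k=(1-\tau)\min(f,f'),\qquad V=1-\sum k,\qquad w=1-\frac kf,\qquad r=\frac{f'-k}V,\tag{21}$$

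with $w=1$ where $f=0$. Then $\tau\le V\le2\tau$, $\tau\le w\le1$, and $r$ is a probability vector.

Let $Q$ be the kernel that keeps its input $u$ with probability $1-w(u)$ and otherwise replaces it by a sample from $r$. Draw $a'_j\sim Q(a_j,\cdot)$. Because $fQ=k+Vr=f'$, the completed instance $a'$ has law $P'$.

Let $U=\sum_j\mathrm E\tau_j^2$, and let $n$ be the number of components in which $a$ and $a'$ differ. Then

$$\mathrm En\le2\sum_j\mathrm E\tau_j\le2\sqrt{mU}.\tag{22}$$

**Step 2: an unbiased crossover shows that $U$ is small.** Form $a''$ by taking each component from $a$ or $a'$ according to an independent fair coin. Given all earlier components and coins, $a''_j$ has law $\bar f=(f+f')/2$. We have

$$\tfrac12D(f\|\pi_j)+\tfrac12D(f'\|\pi_j)-D(\bar f\|\pi_j)=\tfrac12D(f\|\bar f)+\tfrac12D(f'\|\bar f)\ge\tfrac14h(f,f')^2.$$

By the chain rule and convexity, the law $P''$ of $a''$ therefore satisfies

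$$D(P''\|\pi)\le\tfrac12D(P\|\pi)+\tfrac12D(P'\|\pi)-\tfrac14\sum_j\mathrm E\,h(f,f')^2.\tag{23}$$

Given $a$ and $a'$, the cost $L_{a''}(x)$ equals $\frac12(L_a(x)+L_{a'}(x))$ plus $n$ independent symmetric terms, each bounded by $\sigma$. The inequality $\cosh t\le e^{t^2/2}$ and the Cauchy–Schwarz inequality give

$$\mathrm E[Z(a'')\mid a,a']\le e^{\beta^2\sigma^2n/2}\sqrt{Z(a)Z(a')}.$$

By Jensen's inequality,

$$\mathrm EF(a'')\le\tfrac12\mathrm EF(a)+\tfrac12\mathrm EF(a')+\tfrac12\beta^2\sigma^2\,\mathrm En.\tag{24}$$

Every law $\tilde P$ satisfies $D(\tilde P\|\nu)=D(\tilde P\|\pi)+\mathrm E_{\tilde P}F-N\log2$. Adding (23) and (24), and using (22), thus yields

$$0\le D(P''\|\nu)\le\delta N-\tfrac14\sum_j\mathrm E\,h(f,f')^2+\beta^2\sigma\sqrt{NU}.$$

The chain rule also gives $\sum_j\mathrm E\,h(f,g)^2\le D(P\|\nu)\le\delta N$. Combining these bounds gives $U\le10\delta N+8\beta^2\sigma\sqrt{NU}$, and hence

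$$U\le20\delta N+64\beta^4\sigma^2N.\tag{25}$$

**Step 3: an inequality for one component.** Let $T_j(u,y)=(1-\gamma)\mathbb I[u=y]+\gamma\pi_j(y)$, and write $f\otimes T_j$ for the joint law $f(u)T_j(u,y)$. Let $R$ be any law of a pair $(u,y)$, and let $R'$ result from applying $Q$ to its first entry. We claim that

$$D(R'\|f'\otimes T_j)\le D(R\|f\otimes T_j)+2D(R\|g\otimes T_j)+C\tau^2/\gamma.\tag{26}$$

If $\tau=0$, then $R'=R$ and $f'=f$, so there is nothing to prove. Suppose that $\tau>0$. Put $W=\sum gw$ and $g'=gQ=g(1-w)+Wr$. Let $B$ result from applying $Q$ to the first entry of $g\otimes T_j$, and let $B'=g'\otimes T_j$. These two laws have the same support.

By the chain rule, the left side of (26) is a divergence of first marginals plus a conditional divergence. The marginal term is at most $D(R\|f\otimes T_j)$ by data processing. The conditional term is at most $D(R'\|B')$. Applying (16) to $\log(B/B')$, and then data processing, gives

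$$D(R'\|B')\le2D(R'\|B)+\log\sum\frac{B^2}{B'}\le2D(R\|g\otimes T_j)+\sum\frac{(B-B')^2}{B'}.$$

Direct subtraction shows that

$$(B-B')(u,y)=(1-\gamma)\,r(u)\big(g(y)w(y)-W\,\mathbb I[u=y]\big).$$

We now use $T_j(u,y)\ge\gamma\pi_j(y)$, $T_j(u,u)\ge1-\gamma$, $g\le e^4\pi_j$ and $W^2\le\sum gw^2$. These give

$$\sum\frac{(B-B')^2}{B'}\le\Big(\frac{e^4}\gamma+1\Big)\Big(\sum gw^2\Big)\Big(\sum\frac{r^2}{g'}\Big),\tag{27}$$

where $0/0$ is read as zero. If $\tau=1$, both sums on the right equal one. We may therefore assume that $\tau=h(f,f')+h(f,g)<1$.

For the first sum, (21) implies $\sqrt f\,w\le\tau\sqrt f+2|\sqrt f-\sqrt{f'}|$. Since $w\le1$,

$$\|\sqrt g\,w\|_2\le\tau+2h(f,f')+h(f,g)\le3\tau.$$

For the second sum, put $q=f'-k=Vr$ and $\tilde k=g(1-w)$. Because $W\ge\tau\ge V/2$, we have $g'\ge(\tilde k+q)/2$. Thus

$$\sum\frac{r^2}{g'}\le\frac2{\tau^2}\sum\frac{q^2}{\tilde k+q}\le\frac8{\tau^2}\Big\|\sqrt{\tilde k+q}-\sqrt{\tilde k}\Big\|_2^2.$$

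The function $t\mapsto\sqrt{t^2+q}-t$ is 1-Lipschitz for $t\ge0$. Also, $|\sqrt{\tilde k}-\sqrt k|\le|\sqrt g-\sqrt f|$, because $k=f(1-w)$. The last norm is therefore at most

$$\|\sqrt{f'}-\sqrt k\|_2+h(f,g)\le h(f,f')+\tau+h(f,g)=2\tau.$$

The two sums in (27) are thus at most $9\tau^2$ and $32$. This proves (26).

**Step 4: summing over components.** Given $a\sim P$, draw $b$ with probability $T(a,b)p(b)/Tp(a)$, independently of the randomness used in Step 1. Put

$$I=\mathrm E_P[-\log Tp],\qquad I_0=\mathrm E[-\log p(b)]\ge0.$$

By construction,

$$D(\mathrm{Law}(a,b)\|P\otimes T)=I-I_0,\qquad D(\mathrm{Law}(a,b)\|\nu\otimes T)\le I-I_0+\delta N.\tag{28}$$

Let $R$ be the law of $(a_j,b_j)$ given $(a_{<j},b_{<j})$. Conditioning also on $a'_{<j}$ does not change it, because $a'_{<j}$ is a function of $a_{<j}$ and independent randomness. Given all three pasts, $(a'_j,b_j)$ therefore has law $R'$.

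Take expectations in (26) and sum over $j$. By the chain rule, the two divergences on the right sum to those in (28). Because $f'$ depends only on $a'_{<j}$, convexity and the chain rule bound the sum on the left from below by $D(\mathrm{Law}(a',b)\|P'\otimes T)$. Hence

$$D(\mathrm{Law}(a',b)\|P'\otimes T)\le3(I-I_0)+2\delta N+CU/\gamma.$$

Finally, applying (16) to $\log p(b)$, conditionally on $a'$, gives

$$\mathrm E_{P'}[-\log Tp]\le D(\mathrm{Law}(a',b)\|P'\otimes T)+I_0.$$

The last two inequalities and (25) prove (9). ∎

### Derivation of Theorem 1

Given the solver $A$, define

$$p(a)=\mathbb I[\mathbf 1\text{ is an }\varepsilon\text{-minimum of }L_a]\;2^{-N}\sum_s\mathrm{Prob}[A(a^s)=s\mid a].$$

Then $p(a^x)$ is the probability that $sA(a^s)=x$ for uniform $s$ when $x$ is an $\varepsilon$-minimum, and it is zero otherwise. Since $a^s\sim\pi$, condition (4) shows that $p$ is an $\varepsilon$-rule. A trial returns $x$ with probability at least $\mathrm E[p(b^x)\mid a]=T_\gamma p(a^x)$.

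Under the hypotheses of the theorem, both $\varepsilon^{-1/6}$ and $\varepsilon^{-1/2}$ are admissible values of $\beta$. Inequality (8) with $\beta=\varepsilon^{-1/6}$ gives

$$\mathrm E_{P_p}[-\log T_\gamma p]\le CN\varepsilon^{1/6}\log(1/\varepsilon).$$

Let $p'$ be any $\varepsilon$-rule, and now take $\beta=\varepsilon^{-1/2}$. By (7), Lemma 3 applies to $P_p$ and $P_{p'}$ with $\delta=C\varepsilon^{1/2}\log(1/\varepsilon)$ and $\delta_0\le\varepsilon^{1/2}$. For a suitable $C_0$, we obtain

$$\mathrm E_{P_{p'}}[-\log T_\gamma p]\le\kappa(\varepsilon)N\quad\text{for every }\varepsilon\text{-rule }p'.\tag{29}$$

Call $x$ *neglected* for $a$ if it is an $\varepsilon$-minimum and $T_\gamma p(a^x)<e^{-\kappa(\varepsilon)N}$. The state $x$ is neglected for $a$ exactly when $\mathbf 1$ is neglected for $a^x$. The number $J(a)$ of neglected states is therefore translation invariant.

Suppose that $\mathrm{Prob}[J(a)>0]\ge e^{-\varepsilon^2N}$. Set $p'(a)=1/J(a)$ when $\mathbf 1$ is neglected for $a$, and $p'(a)=0$ otherwise. Then $\sum_xp'(a^x)=\mathbb I[J(a)>0]$, so $p'$ is an $\varepsilon$-rule. However, $-\log T_\gamma p>\kappa(\varepsilon)N$ almost surely under $P_{p'}$. This contradicts (29) and proves the first assertion.

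When no state is neglected, the probability that $M$ trials miss some $\varepsilon$-minimum is at most $2^Ne^{-2N}\le e^{-N}$. ∎

### Derivation of the corollaries

**Corollary 1.** An exact algorithm is an $\varepsilon$-solver for all large $N$, which gives the first inequality. Theorem 1 gives the second. ∎

**Corollary 2.** Couple the two models through the same $L^{(k)}$; an algorithm can sample any degrees absent from its input. At each state, $L_\omega-L_{\omega'}$ is Gaussian with variance $|\omega-\omega'|^2N$. Its maximum absolute value exceeds $2|\omega-\omega'|N$ with probability at most $2^{N+1}e^{-2N}$. An exact algorithm for either model is therefore a $4|\omega-\omega'|$-solver for the other, and Corollary 1 applies. ∎

**Corollary 3.** Let $\pi_\lambda$ be the law of $a$ in (12). Its density relative to $\pi$ is

$$\ell(a)=2^{-N}\sum_xe^{-\lambda L_a(x)-\lambda^2N/2}.$$

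Set $\theta=(\log K)/K$ and $\zeta=H(\theta)+5K^{-2}$, where $H$ is the binary entropy in nats. Thus $\zeta\to0$ as $K\to\infty$. We claim that for fixed large $K$ and $\lambda_c\le\lambda\le2$, with probability tending to one in (12),

$$\log\ell(a)\le N\Big(\zeta+\frac{\lambda^2-\lambda_c^2}2\Big)\quad\text{and}\quad x_0\text{ is a }\zeta\text{-minimum}.\tag{30}$$

By symmetry, take $x_0=\mathbf 1$. Comparing sampling with and without replacement gives

$$\xi(x):=\frac{\langle\phi(x),\phi(\mathbf 1)\rangle}N=\Big(\frac1N\sum_ix_i\Big)^K+O(K^2/N).$$

With probability tending to one, $t=L_{a^\circ}(\mathbf 1)$ satisfies $|t|\le N^{2/3}$. Given $t$, the cost $L_a(x)$ is Gaussian with mean $(t-\lambda N)\xi(x)$ and variance $N(1-\xi(x)^2)$. Consequently,

$$\mathrm E[\ell(a)\mid t]=2^{-N}\sum_x\exp\Big(\lambda^2N\big(\xi(x)-\tfrac12\xi(x)^2\big)-\lambda t\,\xi(x)\Big).$$

At most $2e^{NH(\theta)}$ states satisfy $d(x,\mathbf 1)\le\theta N$. Since $\xi-\xi^2/2\le1/2$, each contributes at most $e^{N(\lambda^2-\lambda_c^2)/2+o(N)}$. All other states have $|\xi(x)|\le K^{-2}+o(1)$, and together they contribute at most $e^{4NK^{-2}+o(N)}$. Markov's inequality proves the first part of (30).

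Keeping only the largest term of $\ell(a)$ then gives $L_{\mathrm{GM}}(a)\ge-\lambda N-\zeta N/\lambda$. The second part of (30) follows because $L_a(x_0)=-\lambda N+t$ and $\lambda>1$.

Put $\varepsilon=\sqrt{2\zeta}$, $\eta_K=\kappa(\varepsilon)$ and $\lambda_K=\sqrt{\lambda_c^2+\zeta}$. For large $K$, we have $\zeta\le\varepsilon\le1/64$ and $\lambda_K\le2$.

For the first inequality in (13), multiply the received word by $\lambda_c/\lambda$ and add independent Gaussian noise of variance $1-\lambda_c^2/\lambda^2$. The result is an instance of (12) at strength $\lambda_c$ with the same message. Run the trials of Theorem 1 on it, using an exact algorithm as the solver. By (30), the exceptional set of the theorem has $\pi_{\lambda_c}$-probability at most $e^{(\zeta-\varepsilon^2)N}+o(1)$, which tends to zero. The outputs therefore contain $x_0$ with probability tending to one. Selecting the output of lowest cost for the original received word gives a decoder.

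For the second inequality, let $\lambda_c\le\lambda\le\lambda_K$. By (30), with probability tending to one under $\pi_\lambda$, a decoder returns an $\varepsilon$-minimum and $\ell(a)\le e^{3\zeta N/2}$. Under $\pi$, it therefore returns an $\varepsilon$-minimum with probability at least $(1-o(1))e^{-3\zeta N/2}$. This exceeds $e^{-\varepsilon^2N}$ for large $N$, so the decoder is an $\varepsilon$-solver and Corollary 1 applies. ∎

### Notes on Theorem 1

The crossover cannot be omitted. For $L_a(x)=\sum_ia_ix_i$ with Gaussian coefficients, a solver that always returns the second-best state never returns the optimum when $\gamma=0$.

The power $1/6$ in (10) cannot be replaced by any power greater than $1/2$. For the same linear cost and fixed small $\varepsilon$, typically between $0.3\sqrt\varepsilon N$ and $0.5\sqrt\varepsilon N$ coefficients satisfy $|a_i|\le\sqrt\varepsilon/2$. Flipping any subset of the corresponding elements of the minimiser gives an $\varepsilon$-minimum. There are thus at least $2^{0.3\sqrt\varepsilon N}$ such states, and their return probabilities sum to at most one. We have not determined the optimal power.

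Because the theorem lists all $\varepsilon$-minima, it also solves related problems. The list contains the minimiser of every cost function within $\varepsilon N/2$ of $L_a$ in the maximum norm, even one chosen after seeing $a$. For $\beta\ge2/\varepsilon$, the list carries all but $e^{-N}$ of the Boltzmann weight, so it gives accurate samples and partition functions.

## References

1. Isomura, T. Quadratic speedup of global search using a biased crossover of two good solutions. arXiv preprint (2021).
2. Grover, L. K. A fast quantum mechanical algorithm for database search. *Proc. STOC* 212–219 (1996).
3. Montanari, A. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *Proc. FOCS* (2019).
4. El Alaoui, A., Montanari, A. & Sellke, M. Optimization of mean-field spin glasses. *Ann. Probab.* **49**, 2922–2960 (2021).
5. Herman, D., Chakrabarti, S., Kim, J. L. & Ozgul, G. A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model. arXiv:2611.05446 (2026).
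6. Huang, B. & Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847 (2021).
7. Montanaro, A. Quantum speedup of branch-and-bound algorithms. *Phys. Rev. Research* **2**, 013056 (2020).
8. Dalzell, A. M., Pancotti, N., Campbell, E. T. & Brandão, F. G. S. L. Mind the gap: achieving a super-Grover quantum speedup by jumping to the end. *Proc. STOC* (2023).
9. Le Gall, F. & Tamaki, S. Dequantizing short-path quantum algorithms. arXiv:2604.12131 (2026).
10. Chen, W.-K., Handschy, M. & Lerman, G. On the energy landscape of the mixed even p-spin model. *Probab. Theory Relat. Fields* **171**, 53–95 (2018).
11. Beier, R. & Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**, 855–881 (2006).
12. Dinur, I. The PCP theorem by gap amplification. *J. ACM* **54**(3), 12 (2007).
13. Applebaum, B. Exponentially-hard gap-CSP and local PRG via local hardcore functions. *Proc. FOCS* (2017).
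14. Storer, R. H., Wu, S. D. & Vaccari, R. New search spaces for sequencing problems with application to job shop scheduling. *Manage. Sci.* **38**, 1495–1509 (1992).
15. Charon, I. & Hudry, O. The noising method: a new method for combinatorial optimization. *Oper. Res. Lett.* **14**, 133–137 (1993).
16. Achlioptas, D. & Coja-Oghlan, A. Algorithmic barriers from phase transitions. *Proc. FOCS* (2008).
17. Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600 (1996).
18. Otto, F. & Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**, 361–400 (2000).
19. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **32**, 445–446 (1986).
20. Ollivier, Y. & Villani, C. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.* **26**, 983–996 (2012).
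21. Chen, H.-B. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032 (2026).
22. Sourlas, N. Spin-glass models as error-correcting codes. *Nature* **339**, 693–695 (1989).
23. Gaspers, S. Monotone local search with sample-dependent running times. arXiv:2611.01774 (2026).
24. Boucheron, S., Lugosi, G. & Massart, P. *Concentration Inequalities* (Oxford University Press, 2013).
25. Hamilton, R. S. A matrix Harnack estimate for the heat equation. *Commun. Anal. Geom.* **1**, 113–126 (1993).

**Table 1. Glossary of expressions**

| Expression | Description |
|:--|:--|
| $N$, $m$ | Numbers of variables and of independent terms |
| $a$, $\pi$ | Instance and its law |
| $a^x$ | Instance translated by the state $x$ |
| $L_a$, $L_{\mathrm{GM}}(a)$ | Cost function and its global minimum |
| $\Lambda$ | Non-degeneracy constant |
| $\gamma$, $T_\gamma$ | Crossover rate and crossover kernel |
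| $\mu_a$, $Z(a)$ | Boltzmann distribution and partition function |
| $P_p$, $\nu_\beta$ | Laws of the instance seen from a selected state and from a Boltzmann sample |
| $\kappa(\varepsilon)$ | Exponent of the number of trials |
| $c(\varepsilon)$, $c_*$, $c_{\mathrm{dec}}$ | Time exponents of approximate search, exact search and decoding |
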